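# Independent particle filters reproduce the centralised filter in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter with $K$ particles can be parallelised by running $M$ independent filters with $N=K/M$ particles each. This ensemble is known to retain the centralised mean square error rate when $M\le N$. We ask whether any statistical test can tell its pooled output from the output of the centralised filter. The test sees every particle and the complete genealogy up to a time $T$, but not which filter produced which particle. Assuming only bounded, positive likelihoods, we prove that the total variation distance between the two laws is at most $c_T\sqrt{M/N}$. As $K\to\infty$, it equals $2\Phi(\tfrac12\sigma_T\sqrt{M/N})-1+o(1)$, where $\Phi$ is the standard normal distribution function and $\sigma_T$ is explicit and positive for every model. The two algorithms can therefore be coupled to give identical outputs with probability tending to one if, and only if, $M=o(N)$. For strongly mixing models we also bound the distance between the particle clouds over any $\ell$ consecutive steps by $c\sqrt{\ell M/N}$, uniformly over time. Two examples are solved in closed form.

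## 1 Introduction

Resampling makes all the particles of a particle filter interact, which is the main obstacle to a parallel implementation. Several schemes restrict this interaction, for instance by resampling at two levels [2] or along a prescribed pattern of connections [3]. Crisan, Míguez and Ríos [1] study the extreme choice, in which $M$ filters with $N$ particles each are run independently and then averaged. They bound the mean square error (MSE) by $c/(MN)+c/N^2$, and conclude that the ensemble performs asymptotically like a centralised filter with $K=MN$ particles when $M\le N$.

Other analyses of such schemes also concern estimates of individual integrals. Vergé et al. [2] compute the leading terms of the bias and the variance. Central limit theorems for island and distributed filters are proved in [4, 5]. The total variation estimates known as propagation of chaos [6, 7, 8] compare a small subset of the particles with an i.i.d. sample, and are uninformative for the whole population.

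In this paper we compare the laws of the *entire outputs* of the two algorithms. There is an evident structural difference between them. The family trees of the ensemble can always be sorted into $M$ groups that each have exactly $N$ members at every time, and particles compete only within their group. We determine exactly when this difference can be detected.

- For a fixed horizon, the laws of the pooled genealogies, including all particle positions, are within $O(\sqrt{M/N})$ in total variation (Theorem 1). The transition kernels are arbitrary and may be deterministic.
- We find the limit of this distance in every regime (Theorem 2). It tends to zero if and only if $M/N\to0$, and to one if and only if $M/N\to\infty$. This includes models whose particle estimates are unbiased.
- Under strong mixing, the particle clouds obey a bound of the same order uniformly over time (Theorem 3).

To our knowledge, no comparison of this kind was previously available.

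We borrow several tools. Viewing a population of fixed size as a conditioned branching process goes back to Karlin and McGregor [10], and Poisson trees are used for particle methods in [11]. The limit in Theorem 2 uses Le Cam's theory of contiguity [13]. The closest work in method is that of Han and Niles-Weed [9], who compare shuffled independent variables with i.i.d. ones. We use their argument for Theorem 3, together with maximal couplings of particle filters as in [8, 12]. It does not apply directly to Theorems 1 and 2, because the families within a filter are tied together by exact constraints.

Section 2 fixes the setting and Section 3 contains the results. Sections 4 and 5 give examples, and Section 6 discusses the scope of the analysis. Three longer proofs are placed in the appendices.

## 2 Background

### 2.1 Notation and preliminaries

- **Integrals and norms.** We write $(f,\nu)=\int f\,d\nu$, $\|f\|_\infty$ for the supremum norm, $\|x\|$ for the Euclidean norm and $\|Z\|_p$ for the $L_p$ norm of a random variable. Constants $c$ may change from line to line and never depend on the numbers of particles or filters.
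- **Distances.** Let $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ and $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, and let $\mathrm{KL}$ denote relative entropy. Then $d_{TV}^2\le H^2\le\mathrm{KL}$. The metric $H$ does not increase under measurable maps, and $H^2$ is subadditive over products.
- **Pooling.** If $\nu,\nu'$ are laws of random counting measures, or of vectors of them, $\nu*\nu'$ is the law of the sum of independent draws. A pair of positive integers $(n_1,n_2)$ is *balanced* if $1/4\le n_1/n_2\le4$.
- **Contiguity.** Two sequences of laws are mutually contiguous if they have the same sequences of asymptotically null events. For $\nu_k\ll\nu_k'$, Le Cam's first lemma [13, Lemma 6.4] says that this holds if and only if every subsequential limit in law of $d\nu_k/d\nu_k'$ under $\nu_k'$ is a.s. positive and has mean one.

### 2.2 State-space models

The signal is a Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^d$, with initial law $\tau_0$ and kernels $\tau_t$. The observations are fixed, and $g_t$ is the likelihood at time $t$. Define $g\star\nu$ by $(f,g\star\nu)=(fg,\nu)/(g,\nu)$. The predictive and filtering measures are
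$$\pi_0=\tau_0,\qquad \xi_t=\tau_t\pi_{t-1},\qquad \pi_t=g_t\star\xi_t .$$
Multiplying $g_t$ by a constant changes neither these measures nor the algorithm below, so we normalise $(g_t,\xi_t)=1$.

### 2.3 The bootstrap filter and its record

**Algorithm 1** (bootstrap filter with $n$ particles).

1. Draw $x_0^{(1)},\dots,x_0^{(n)}$ independently from $\tau_0$.
2. For $t\ge1$:
   - (a) draw $\bar x_t^{(i)}\sim\tau_t(\cdot|x_{t-1}^{(i)})$ independently, and set $\xi_t^n=\frac1n\sum_i\delta_{\bar x_t^{(i)}}$;
   - (b) independently for each $i$, let $x_t^{(i)}$ be a copy of $\bar x_t^{(j)}$ with probability proportional to $g_t(\bar x_t^{(j)})$, and set $\pi_t^n=\frac1n\sum_i\delta_{x_t^{(i)}}$.

**Definition 1.** Fix $T\ge1$. The *family* $\omega_i$ is the tree with root $x_0^{(i)}$ whose vertices at level $t=1,\dots,T$ are the samples $\bar x_t^{(j)}$ that descend from it. Each vertex is marked with its position and, for $t\ge1$, with the number of copies made of it. Siblings are ordered by index, and the indices are then erased. The *record* of the filter is the counting measure $\sum_i\delta_{\omega_i}$, and $Q_n$ denotes its law.

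The record of an ensemble is the sum of the records of its filters, so its law is $Q_N^{*M}$. Let $\xi_t^{M\times N}$ and $\pi_t^{M\times N}$ be the averages of the $M$ individual approximations. They are computed from the ensemble record by the same maps that give $\xi_t^K$ and $\pi_t^K$ from the centralised record.

## 3 Ensembles versus the centralised filter

### 3.1 Overview

We first represent the families through a branching process. This gives an expansion of the likelihood ratio between two pooled filters and one filter of the combined size. Merging filters in pairs then handles arbitrary $M$.

Sections 3.2–3.4 use only the following condition, which is the one adopted in [1]. Constants there may depend on the model and on $T$.

**Assumption 1.** The functions $g_1,\dots,g_T$ are bounded and strictly positive.

### 3.2 Families as branching processes

For $\theta\in\mathbb R^T$, let $P_\theta$ be the law of the following tree. The root is drawn from $\tau_0$ and has one child. A vertex at level $t\ge1$ and position $x$ has a Poisson number of copies with mean $e^{\theta_t}g_t(x)$. Positions at level $t$ are drawn independently from $\tau_t$, given the position of the parent. Write $P=P_0$.

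For a tree, let $A_0=1$, let $A_t$ be the total number of copies made at level $t$, and let $B_t$ be the sum of $g_t$ over level $t$. Put
$$V=(A_0,\dots,A_T,B_1,\dots,B_T)^\top,\qquad D_t=A_t-B_t,\qquad F_t=D_t-D_{t+1},$$
with $D_{T+1}=0$. Since $B_t\le\|g_t\|_\infty A_{t-1}$, the vector $V$ has finite exponential moments of all orders. Moreover,
$$\frac{dP_\theta}{dP}=\exp\sum_{t=1}^T\big(\theta_tA_t-(e^{\theta_t}-1)B_t\big).$$
Hence, for a polynomial $\varphi$ in $V$, the map $\theta\mapsto(\varphi,P_\theta)$ is smooth, with partial derivatives $(\varphi D_s,P)$ at zero.

By induction, the mean measure of the positions at level $t$ is $e^{\theta_1+\dots+\theta_{t-1}}\xi_t$. Therefore
$$(A_t,P_\theta)=e^{\theta_1+\dots+\theta_t},\qquad (B_t,P_\theta)=e^{\theta_1+\dots+\theta_{t-1}},\tag{1}$$
and differentiation gives
$$(D_sA_t,P)=1_{\{s\le t\}},\qquad (D_sB_t,P)=1_{\{s<t\}}.\tag{2}$$

For a polynomial $\varphi$ in $V$ and a record $\sum_i\delta_{\omega_i}$, define
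$$S(\varphi)=\sum_i\big(\varphi(\omega_i)-(\varphi,P)\big),\qquad \varphi^\circ=\varphi-\sum_{t=1}^T(\varphi F_t,P)A_t .$$
The statistic $S(\varphi)$ is additive under pooling. By (2), adding a linear combination of $A_0,\dots,A_T$ to $\varphi$ changes $\varphi^\circ$ only by a constant.

**Lemma 1.** *Let $\varphi$ be a polynomial in $V$. Under $Q_n$,*

*(a) $\|S(\varphi)\|_p\le c\sqrt n$ for every $p\ge1$, where $c$ depends on $p$ and $\varphi$;*

*(b) $S(\varphi)/\sqrt n$ converges in law to $\mathcal N(0,\mathrm{Var}_P(\varphi^\circ))$.*

**Proof.** See Appendix A. $\square$

Let $\Sigma=(VV^\top,P)$, with blocks indexed by $A$ and $B$, and let $\Sigma_{B|A}=\Sigma_{BB}-\Sigma_{BA}\Sigma_{AA}^{-1}\Sigma_{AB}$. Let $J=\mathrm{diag}(0_{T+1},I_T)$, and let $C$ be the covariance matrix of $(B_1,\dots,B_T)$ under $P$.

**Lemma 2.** *The matrices $\Sigma_{AA}$ and $I-\Sigma_{B|A}$ are positive definite, and $|\det(\Sigma-J)|=1$. The inverse $\Gamma=(\Sigma-J)^{-1}$ is determined by the identity of quadratic forms*
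$$V^\top\Gamma V=A_0^2+F^\top(I-C)F+2\sum_{t=1}^TF_t(B_t-A_0).\tag{3}$$

**Proof.** Given the earlier levels and the positions at level $t$, the variable $A_t$ has variance $B_t$, which has mean one. No nontrivial combination of $A_0,\dots,A_T$ can therefore vanish a.s., so $\Sigma_{AA}$ is positive definite.

The linear change of coordinates $V\mapsto(A_0,F,(B_t-A_0)_t)$ has determinant $\pm1$. By (1) and (2), it transforms $\Sigma-J$ by congruence into
$$\begin{pmatrix}1&0&0\\0&0&I\\0&I&C-I\end{pmatrix},\qquad\text{whose inverse is}\qquad\begin{pmatrix}1&0&0\\0&I-C&I\\0&I&0\end{pmatrix}.$$
This gives (3) and the determinant. The first matrix is nonsingular for every symmetric $C$. Deforming $C$ to $I$ shows that it has $T+1$ positive and $T$ negative eigenvalues. Since $\Sigma-J$ is also congruent to $\mathrm{diag}(\Sigma_{AA},\Sigma_{B|A}-I)$, the last block is negative definite. $\square$

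Let $\gamma_t$ be the diagonal entry of $\Gamma$ that corresponds to $B_t$. The comparison of the two algorithms is governed by
$$\psi=-\tfrac12V^\top\Gamma V+\sum_{t=1}^T(1+\gamma_t)B_t,\qquad \sigma_T^2=\mathrm{Var}_P(\psi^\circ).\tag{4}$$

### 3.3 Total variation bound

The following expansion is the main technical step.

**Lemma 3.** *Let $(n_1,n_2)$ be balanced and $n=n_1+n_2$. Then $Q_{n_1}*Q_{n_2}$ has a density $R$ with respect to $Q_n$ and, under $Q_n$,*
$$\Big\|\sqrt R-1-\frac{S(\psi)}{2n}\Big\|_2\le c\,n^{-3/4}.$$

**Proof.** See Appendix B. $\square$

**Lemma 4.** *Suppose that laws $\Lambda_n$ satisfy $H^2(\Lambda_{n_1}*\Lambda_{n_2},\Lambda_{n_1+n_2})\le a/(n_1+n_2)$ for every balanced pair. If $n_1,\dots,n_M\in[N,2N]$, then*
$$H(\Lambda_{n_1}*\dots*\Lambda_{n_M},\Lambda_{n_1+\dots+n_M})\le2\sqrt{aM/N}.$$

**Proof.** We prove the bound with $2-2/M$ in place of $2$, by induction on $M$. The case $M=1$ is trivial. For $M\ge2$, split the indices into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Both sizes are at most $2M/3$, and the two particle totals are balanced.

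By the induction hypothesis and the subadditivity of $H^2$, merging within both groups moves the law by at most $(2-3/M)\sqrt{aM/N}$. Merging the two resulting terms moves it by at most $\sqrt{a/(MN)}=M^{-1}\sqrt{aM/N}$. The triangle inequality completes the induction. $\square$

**Theorem 1.** *Under Assumption 1 there is $c_T<\infty$ such that, for all $M,N\ge1$,*
$$d_{TV}(Q_N^{*M},Q_{MN})\le H(Q_N^{*M},Q_{MN})\le c_T\sqrt{M/N}.$$

**Proof.** Lemmas 1(a) and 3 give $H(Q_{n_1}*Q_{n_2},Q_n)=\|\sqrt R-1\|_2\le c/\sqrt n$ for balanced pairs. Apply Lemma 4. $\square$

A maximal coupling of the records turns this into a statement about the outputs.

**Corollary 1.** *The ensemble and the centralised filter with $K=MN$ particles can be coupled so that, with probability at least $1-c_T\sqrt{M/N}$, they have the same families. On that event $\xi_t^{M\times N}=\xi_t^K$ and $\pi_t^{M\times N}=\pi_t^K$ for all $t\le T$.*

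**Remark 1.** When $M=o(N)$, every limit in law or in probability for a function of the centralised record also holds for the ensemble. The function may depend on $K$ and need only be measurable. Examples are quantiles, extreme particles, modes of kernel density estimates and variance estimates built from the genealogy.

### 3.4 The exact asymptotic distance

**Theorem 2.** *Under Assumption 1 we have $\sigma_T\ge\sigma_1>0$. Along any sequence of pairs $(M,N)$ with $MN\to\infty$,*
$$d_{TV}(Q_N^{*M},Q_{MN})=2\Phi\Big(\frac{\sigma_T}{2}\sqrt{\frac MN}\Big)-1+o(1).$$

**Proof.** Write $S=S(\psi)$, $\sigma=\sigma_T$ and $K=MN$. Passing to subsequences, we may assume that $M/N\to\lambda\in[0,\infty]$. Theorem 1 covers $\lambda=0$.

*The case $0<\lambda<\infty$.* Fix $k\ge1$ and write $M=M'+r$, where $2^k$ divides $M'$ and $0\le r<2^k$. Define the partly merged ensembles
$$\mathcal E_j=Q_{2^jN}^{*(M'/2^j)}*Q_N^{*r},\qquad 0\le j\le k,$$
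so that $\mathcal E_0=Q_N^{*M}$. By Theorem 1, both $Q_{2^kN}*Q_N^{*r}$ and $Q_{(2^k+r)N}$ are within $o(1)$ of $Q_N^{*(2^k+r)}$. We may thus absorb the $r$ remaining filters into one block. Lemma 4, applied to block sizes in $[2^kN,2^{k+1}N]$, gives
$$\limsup H(\mathcal E_k,Q_K)\le c\,2^{-k}\sqrt\lambda,\tag{5}$$
with $c$ independent of $k$.

Now fix $1\le j\le k$ and put $n=2^jN$ and $m=M'/2^j$, so that $m/n\to4^{-j}\lambda$. Consider the $m$ independent records of law $Q_n$ that enter $\mathcal E_j$. Let $S_l$ and $R_l$ be the values of $S$ and of $dQ_{n/2}^{*2}/dQ_n$ on the $l$-th of them, and set $\zeta_l=\sqrt{R_l}-1$.

Since $E R_l=1$, we have $E\zeta_l=-E\zeta_l^2/2$. By Lemmas 1 and 3, the variables $n\zeta_l^2$ are uniformly integrable and $nE\zeta_l^2\to\sigma^2/4$. It follows that $\max_l|\zeta_l|\to0$ and $\sum_l\zeta_l^2\to4^{-j}\lambda\sigma^2/4$ in probability. Expanding the logarithm of $L=\prod_lR_l$ and using Lemma 3 again, we obtain
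$$\log L=2\sum_l\zeta_l-\sum_l\zeta_l^2+o_P(1)=\frac1n\sum_l(S_l-ES_l)-\frac{4^{-j}\lambda\sigma^2}{2}+o_P(1).$$
By Lyapunov's theorem, the first term on the right converges in law to $\mathcal N(0,4^{-j}\lambda\sigma^2)$. Thus $L$ converges in law to a positive variable of mean one. As $EL=1$, it is uniformly integrable.

The $r$ remaining filters contribute $o_P(1)$ to $S/N$. Hence $L$ differs by $o_P(1)$ from a function of the pooled record. By uniform integrability, its conditional expectation given that record differs from $L$ by $o_P(1)$. This conditional expectation is $d\mathcal E_{j-1}/d\mathcal E_j$. So $\mathcal E_{j-1}$ and $\mathcal E_j$ are mutually contiguous and, for some deterministic sequence $\kappa_j$,
$$\log\frac{d\mathcal E_{j-1}}{d\mathcal E_j}=2^{-j}\frac SN-\kappa_j+o_P(1).$$

Contiguity lets us add these relations under $\mathcal E_k$:
$$\log\frac{d\mathcal E_0}{d\mathcal E_k}=(1-2^{-k})\frac SN-\sum_{j=1}^k\kappa_j+o_P(1).$$
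Under $\mathcal E_k$, the variable $(S-ES)/N$ converges in law to $\mathcal N(0,\lambda\sigma^2)$. Since $\mathcal E_0$ and $\mathcal E_k$ are mutually contiguous, Le Cam's lemma fixes the centring: the left side converges to $\mathcal N(-s^2/2,s^2)$, where $s=(1-2^{-k})\sigma\sqrt\lambda$. Consequently
$$d_{TV}(\mathcal E_0,\mathcal E_k)=E\Big(1-\frac{d\mathcal E_0}{d\mathcal E_k}\Big)_+\longrightarrow2\Phi(s/2)-1 .$$
Combining this with (5) and letting $k\to\infty$ settles the case.

*Positivity.* The record with horizon $1$ is a function of the record with horizon $T$. The case just proved therefore implies $\sigma_T\ge\sigma_1$. Section 4 evaluates $\sigma_1$ directly from (4) and shows that it is positive.

*The case $\lambda=\infty$ with $N\to\infty$.* Let $\bar S_n=(S,Q_n)$, $R=dQ_n^{*2}/dQ_{2n}$ and $\zeta=\sqrt R-1$. With expectations under $Q_{2n}$,
$$2\bar S_n-\bar S_{2n}=E[(R-1)S]=2E[\zeta S]+E[\zeta^2S].$$
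The first term tends to $\sigma^2$ by Lemmas 1 and 3. In the second, the event $|S|\le n^{3/4}$ contributes $O(n^{-1/4})$. Its complement contributes $o(1)$, by $\zeta^2\le R+1$ and Lemma 1(a). Thus
$$\bar S_n=\tfrac12\bar S_{2n}+\tfrac12\sigma^2+o(1).$$
Iterating this relation and using $\bar S_n=O(\sqrt n)$ gives $\bar S_n\to\sigma^2$.

Under $Q_N^{*M}$, the statistic $S/\sqrt K$ therefore has mean $\bar S_N\sqrt{M/N}\to\infty$ and bounded variance. Under $Q_K$ its second moment is bounded. By Chebyshev's inequality, the distance tends to one.

*The case of constant $N$.* Every family of the ensemble has $A_1\le N$. The construction and the bound (8) in Appendix A show that, with probability tending to one, the values of $A_1$ in the centralised filter dominate $K$ i.i.d. unbounded variables. The distance again tends to one. $\square$

**Remark 2.** Since $M/N=K/N^2$, a limiting distance $\eta\in(0,1)$ is obtained exactly when
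$$N\sim\frac{\sigma_T\sqrt K}{2\Phi^{-1}((1+\eta)/2)}.$$
In the cost model of [1], the parallel running time is of order $N$. Independent filters thus imitate a $K$-particle filter to a fixed accuracy in time of order $\sqrt K$, and no smaller order suffices.

### 3.5 A bound that is uniform over time

The constant in Theorem 1 must in general grow with $T$, as Section 5 shows. A uniform bound holds if we discard the genealogy and impose the usual mixing condition.

**Assumption 2.** There are $\epsilon>0$ and a probability measure $\mu$ such that, for all $t\ge1$ and $x\in\mathcal X$, the kernel $\tau_t(\cdot|x)$ has a $\mu$-density with values in $[\epsilon,1/\epsilon]$, and $\epsilon\le g_t\le1/\epsilon$.

**Lemma 5.** *Let Assumption 2 hold, fix $t,\ell\ge1$, and let $\Lambda_n$ be the law of $(n\xi_s^n)_{t\le s<t+\ell}$. For every balanced pair,*
$$\mathrm{KL}(\Lambda_{n_1}*\Lambda_{n_2}\,\|\,\Lambda_{n_1+n_2})\le\frac{c\,\ell}{n_1+n_2},$$
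*where $c$ depends only on $\epsilon$.*

**Proof.** See Appendix C. $\square$

**Theorem 3.** *Under Assumption 2 there is $c$, depending only on $\epsilon$, such that for all $M,N,\ell\ge1$,*
$$\sup_{t\ge1}\ d_{TV}\Big(\mathrm{Law}\big((\xi_s^{M\times N})_{t\le s<t+\ell}\big),\ \mathrm{Law}\big((\xi_s^{MN})_{t\le s<t+\ell}\big)\Big)\le c\sqrt{\frac{\ell M}{N}}.$$

**Proof.** Combine Lemmas 4 and 5 with $d_{TV}^2\le H^2\le\mathrm{KL}$. $\square$

**Remark 3.** The bound applies to everything computed from the pooled clouds in the window. This includes the weighted filter estimates $g_s\star\xi_s^{M\times N}$, the products $\prod_s(g_s,\xi_s^{M\times N})$ and backward-simulation smoothers.

## 4 Example: a single observation

Let $T=1$ and drop the time index from $A_1$, $B_1$ and $D_1$. Here $C=\mathrm{Var}_{\xi_1}(g_1)$, and (3) gives $\gamma_1=-1-C$. Rearranging (4),
$$\psi+\frac{1+C}{2}A=-\frac12-\frac{1-C}{2}(D^2-A)+(1+C-B)D .$$
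Given $B$, the variables $D^2-A$ and $D$ are centred and orthogonal, with variances $2B^2$ and $B$. Since $(B^2,P)=1+C$, the right side is orthogonal to $D$, so it equals $\psi^\circ$. Hence
$$\sigma_1^2=\tfrac12(1+C)(1-C)^2+\mathrm{Var}_{\pi_1}(g_1).\tag{6}$$
If the last term vanishes, the positivity of $g_1$ forces $g_1=1$ $\xi_1$-a.e. Then $C=0$ and $\sigma_1^2=1/2$. Thus $\sigma_1>0$ for every model.

The second term of (6) reflects the bias of self-normalised importance sampling. The first comes from the fluctuations of the copy counts, which an MSE calculation does not detect.

## 5 Example: uninformative observations

Let $g_t\equiv1$ for all $t$, with arbitrary kernels. Then $B_t=A_{t-1}$ and $C_{st}=\min(s,t)-1$, and (3) reduces to $1+\sum_tD_t^2$. Up to a linear combination of $A_0,\dots,A_T$, the function $\psi$ equals
$$-\frac12\sum_{t=1}^T(D_t^2-A_t).$$
The terms $D_t^2-A_t$ are martingale differences, orthogonal to every $D_s$, with variances $2(A_{t-1}^2,P)=2t$. Therefore
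$$\sigma_T^2=\frac{T(T+1)}{4}.\tag{7}$$

All estimates $(f,\pi_t^{M\times N})$ are unbiased in this model, yet the ensemble is detectable as soon as $M$ is of order $N$. Letting $\lambda\to0$ in Theorem 2 also shows that $c_T\ge\sigma_T/\sqrt{2\pi}$ in Theorem 1. The genealogy therefore cannot be included in a bound that is uniform in $T$, even when the kernels satisfy Assumption 2.

## 6 Discussion

In [1], the condition $M\le N$ arises from balancing two terms in an upper bound on the MSE. The results above show that the scale $M\asymp N$ is intrinsic to the ensemble. Below it, the pooled output coincides with that of a centralised filter with high probability. Above it, the two outputs can be distinguished in every model. The transition is described by the single number $\sigma_T$.

The analysis is limited to multinomial resampling, and Theorem 2 keeps $T$ fixed. Theorem 3 concerns the particles before resampling, and we have not proved its analogue for the resampled measures $\pi_t^{M\times N}$. Statistics that use the labels of the filters, such as the average of their separate likelihood estimates, are not functions of the record and are not covered.

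## Appendix A. Proof of Lemma 1

**A monotone construction.** Take a tree whose root has one child and whose vertices at levels $1,\dots,T-1$ have infinitely many potential children. Draw positions $x_v$ along it with the kernels $\tau_t$, and attach an independent unit-rate Poisson process $\Pi_v$ to each vertex. Define $\omega(\theta)$ by giving a vertex $v$ at level $t\ge1$ exactly $\Pi_v(e^{\theta_t}g_t(x_v))$ copies and, if $t<T$, retaining that many of its first children. Then $\omega(\theta)\sim P_\theta$, and $V(\omega(\theta))$ is coordinatewise nondecreasing in $\theta$.

Take $n$ independent copies $\omega_i(\cdot)$. Given $\hat\theta_1,\dots,\hat\theta_{t-1}$, let $\hat\theta_t$ be the least $\theta_t$ for which $\sum_iA_t(\omega_i(\theta))=n$. The first $n$ points of a superposition of Poisson processes are allocated multinomially, with probabilities proportional to the rates. Hence $\sum_i\delta_{\omega_i(\hat\theta)}$ has law $Q_n$.

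**Part (a).** It suffices to treat a monomial $\varphi$. Put
$$\varphi_n(\theta)=\frac1n\sum_i\varphi(\omega_i(\theta)),\qquad Z_n^\varphi(\theta)=\sqrt n\big(\varphi_n(\theta)-(\varphi,P_\theta)\big).$$
The function $\varphi_n$ is nondecreasing. By the Marcinkiewicz–Zygmund inequality, $\|Z_n^\varphi(\theta)\|_p$ is bounded for $\theta$ in a compact set.

For $0<x\le1$, let $\theta^{(t)}$ have coordinates $-2^{s-1}x$ for $s<t$, $2^{t-1}x$ for $s=t$, and zero afterwards. These coordinates sum to $x$. By (1) and Markov's inequality, outside an event of probability $c_p(x\sqrt n)^{-p}$, the empirical mean of $A_t$ is above $1$ at $\theta^{(t)}$ and below $1$ at $-\theta^{(t)}$, for every $t$. Monotonicity and induction on $t$ then give $|\hat\theta_t|\le2^{t-1}x$. Thus
$$\mathbb P\big(\max_t|\hat\theta_t|>2^Tx\big)\le c_p(x\sqrt n)^{-p},\qquad 0<x\le1.\tag{8}$$

Bracketing $\varphi_n(\hat\theta)$ between the values of $\varphi_n$ at $\pm2^Tx(1,\dots,1)$ yields $\mathbb P(|S(\varphi)|>cnx)\le c_p(x\sqrt n)^{-p}$ for $0<x\le1$. In addition, $|S(\varphi)|$ is deterministically bounded by a constant times a power of $n$. Since $p$ is arbitrary, integrating the tail proves (a).

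**Part (b).** Almost surely, $\omega(\theta)=\omega(0)$ for all $\theta$ near zero. By dominated convergence, $Z_n^\varphi(h/\sqrt n)-Z_n^\varphi(0)\to0$ in $L_2$ for each fixed $h$.

For a monomial, this convergence holds in probability uniformly over bounded sets of $h$. Indeed, bracket $h$ between neighbouring points of a finite grid. Since $\varphi_n$ is monotone and $(\varphi,P_\theta)$ is locally Lipschitz, the additional error is at most a constant times the mesh.

By (8), $\sqrt n\,\hat\theta$ is tight. Hence, for every polynomial $\varphi$,
$$\frac{S(\varphi)}{\sqrt n}=Z_n^\varphi(0)+\sqrt n\sum_t(\varphi D_t,P)\hat\theta_t+o_P(1).$$
For $\varphi=A_t$ the left side is zero, so $\sqrt n(\hat\theta_1+\dots+\hat\theta_t)=-Z_n^{A_t}(0)+o_P(1)$. Summation by parts now gives $S(\varphi)/\sqrt n=Z_n^{\varphi^\circ}(0)+o_P(1)$, and the central limit theorem applies. $\square$

## Appendix B. Proof of Lemma 3

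Put $\alpha=n_1/n\in[1/5,4/5]$, $v=n\alpha(1-\alpha)$, $\delta=1/48$ and $r=n^{\delta-1/2}$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. All estimates are uniform in $\alpha$. The inequality only needs to be proved for large $n$.

**Step 1: an exact formula.** A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Hence the ordered list of families has the symmetric density
$$h_n=\prod_{t=1}^T1\Big\{\sum_lA_t(\omega_l)=n\Big\}\frac{n!\,e^{\beta_t}}{\beta_t^{\,n}},\qquad \beta_t=\sum_lB_t(\omega_l),$$
with respect to $P^{\otimes n}$. When the families of the two smaller filters are listed in uniformly random order, their density is the average of $h_{n_1}(\omega_{\mathcal I})h_{n_2}(\omega_{\mathcal I^c})$ over the sets $\mathcal I$ of size $n_1$. This average vanishes wherever $h_n$ does, and $R$ is its ratio to $h_n$.

Fix families with $h_n>0$ and define
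$$a_l=(A_t(\omega_l))_{0\le t\le T},\qquad b_l=(nB_t(\omega_l)/\beta_t)_{1\le t\le T}.$$
Include each index in $\mathcal I$ independently with probability $\alpha$, and set
$$\eta_l=1_{\{l\in\mathcal I\}}-\alpha,\qquad \tilde A=\sum_l\eta_la_l,\qquad \tilde B=\sum_l\eta_lb_l.$$
The vector $\tilde A$ has integer coordinates. It vanishes exactly when the families in $\mathcal I$ have $n_1$ members at every time, including time zero. Let $\kappa=\mathbb P(|\mathcal I|=n_1)=(2\pi v)^{-1/2}(1+O(1/n))$. Then
$$R=\kappa^{-(T+1)}E\Big[1_{\{\tilde A=0\}}\prod_t\Big(1+\frac{\tilde B_t}{n_1}\Big)^{-n_1}\Big(1-\frac{\tilde B_t}{n_2}\Big)^{-n_2}\Big].$$

Let $Z=(Z_{j,t})\in\mathbb R^{2T}$ be independent of $\mathcal I$, with independent coordinates such that $1+Z_{j,t}$ is Gamma with shape and rate $n_j$. Put $W_t=Z_{2,t}-Z_{1,t}$. On $\{\tilde A=0\}$ we have $-n_1<\tilde B_t<n_2$, so the Laplace transform of the Gamma law gives
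$$R=\kappa^{-(T+1)}E\big[1_{\{\tilde A=0\}}e^{W\cdot\tilde B}\big].\tag{9}$$

**Step 2: truncation.** Write $R=R_1+R_2$, where $R_1$ is the part of (9) with $\|Z\|\le r$.

The integral $(R_2,Q_n)$ is the probability that $\|Z\|>r$ in the following experiment. Run the two smaller filters, let $\mathcal I$ index the first one, and draw $Z$ from its law tilted by $e^{W\cdot\tilde B}$. The tilt changes the Gamma rates to $n_1+\tilde B_t$ and $n_2-\tilde B_t$. By Lemma 1(a), applied to $B_t$ in each filter, $\|\tilde B\|\le n^{(1+\delta)/2}$ except with negligible probability. Concentration of the Gamma variables then shows that $(R_2,Q_n)$ is negligible.

Let $e_s\in\mathbb Z^{T+1}$ consist of $s+1$ ones followed by zeros, for $0\le s\le T$. Let $\mathcal G$ be the set of records such that

1. $\max_l\|V(\omega_l)\|\le n^\delta$;
2. $|S(\varphi)|\le n^{1/2+\delta}$ for every monomial $\varphi$ of degree at most two;
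3. for each $s$, at least $c_0n$ families have $a_l=e_s$.

For small $c_0>0$, the complement of $\mathcal G$ has negligible probability under both $Q_n$ and $Q_{n_1}*Q_{n_2}$. For the first two conditions, use Markov's inequality and Lemma 1(a), which in particular gives $E\sum_l\|V(\omega_l)\|^{2p}\le c_pn$ for integers $p$. For the third, use the construction in Appendix A. Independently for each $l$, there is a fixed positive probability that $(A_0,\dots,A_T)(\omega_l(\theta))=e_s$ for all $\theta\in[-1,1]^T$. The claim follows from Hoeffding's inequality and (8).

**Step 3: expansion on $\mathcal G$.** Let $\hat\Sigma$ be the empirical second moment matrix of the vectors $(a_l,b_l)$. On $\mathcal G$ we have $\hat\Sigma=\Sigma+O(r)$. By Lemma 2, the eigenvalues of $\hat\Sigma_{AA}$ and of $I-\hat\Sigma_{B|A}$ are bounded below by a positive constant.

Fix a value $z$ of $Z$ with $\|z\|\le r$, and let $w$ be the corresponding value of $W$. Define the least squares residuals
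$$s_l=w^\top\big(b_l-\hat\Sigma_{BA}\hat\Sigma_{AA}^{-1}a_l\big).$$
They satisfy
$$\sum_ls_la_l=0,\qquad \sum_ls_l^2=n\,w^\top\hat\Sigma_{B|A}w,\qquad \max_l|s_l|\le cn^{2\delta-1/2}.$$
On $\{\tilde A=0\}$ we have $w\cdot\tilde B=\sum_l\eta_ls_l$. Fourier inversion therefore gives
$$E\big[1_{\{\tilde A=0\}}e^{w\cdot\tilde B}\big]=\frac1{(2\pi)^{T+1}}\int_{[-\pi,\pi]^{T+1}}\prod_lE\,e^{\eta_l(s_l+\mathrm i\,u\cdot a_l)}\,du.\tag{10}$$

For $\|u\|\le r$, the arguments $y_l=s_l+\mathrm i\,u\cdot a_l$ are $O(n^{2\delta-1/2})$. Expand
$$\log Ee^{\eta_ly}=\tfrac12\alpha(1-\alpha)y^2+\tfrac16E[\eta_l^3]y^3+O(|y|^4).$$
The cross term in $\sum_ly_l^2$ vanishes, so the integrand of (10) equals
$$\exp\Big(\frac v2\,w^\top\hat\Sigma_{B|A}w-\frac v2\,u^\top\hat\Sigma_{AA}u\Big)\big(1+q(u,z)+O(n^{-3/4})\big).\tag{11}$$
Here $q$ is a homogeneous cubic polynomial, of size $O(n^{6\delta-1/2})=O(n^{-3/8})$ on this region.

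For $\|u\|>r$ we use the bound $|Ee^{\eta_l(s+\mathrm iy)}|\le e^{-c\sin^2(y/2)}Ee^{\eta_ls}$, valid for real $y$ and $|s|\le1$. Each coordinate of $u$ is $u\cdot e_0$ or a difference $u\cdot e_s-u\cdot e_{s-1}$. Hence $\sum_s\sin^2(u\cdot e_s/2)\ge c\|u\|^2$ on the cube. By condition 3 and by (11) at $u=0$, this region contributes at most
$$2\exp\Big(\frac v2\,w^\top\hat\Sigma_{B|A}w-cn^{2\delta}\Big).\tag{12}$$

By Stirling's formula, the density of $Z$ on $\{\|z\|\le r\}$ is
$$\Big(\prod_{j,t}\sqrt{\frac{n_j}{2\pi}}\,e^{-n_jz_{j,t}^2/2}\Big)\Big(1+\sum_{j,t}\Big(\frac{n_jz_{j,t}^3}{3}-z_{j,t}\Big)+O(n^{-3/4})\Big).\tag{13}$$
The correction term is odd in $z$ and of size $O(n^{-3/8})$. Under the Gaussian factor, $W\sim\mathcal N(0,I/v)$.

Multiply (11) by (13) and integrate over the symmetric region $\|u\|\le r$, $\|z\|\le r$. The two odd terms integrate to zero, and their product is $O(n^{-3/4})$. Since $v\|w\|^2\le\sum_{j,t}n_jz_{j,t}^2$, the combined exponent is at most $-cn(\|u\|^2+\|z\|^2)$. Extending the Gaussian integral to the whole space therefore causes a negligible error, and the contribution of (12) is negligible too. The powers of $2\pi v$ cancel against $\kappa^{-(T+1)}$, leaving
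$$R_1=\big(\det\hat\Sigma_{AA}\,\det(I-\hat\Sigma_{B|A})\big)^{-1/2}+O(n^{-3/4})=|\det(\hat\Sigma-J)|^{-1/2}+O(n^{-3/4}).$$

Let $\tilde\Sigma=\frac1n\sum_lV(\omega_l)V(\omega_l)^\top$ and $\bar\beta_t=\beta_t/n$. Rescaling rows and columns shows that
$$|\det(\hat\Sigma-J)|^{-1/2}=\Big(\prod_t\bar\beta_t\Big)\Big|\det\big(\tilde\Sigma-\mathrm{diag}(0_{T+1},\bar\beta_1^2,\dots,\bar\beta_T^2)\big)\Big|^{-1/2}.$$
Expand around $\tilde\Sigma=\Sigma$ and $\bar\beta_t=1$, where the value is $1$ by Lemma 2. The linear term is
$$-\tfrac12\mathrm{tr}\big(\Gamma(\tilde\Sigma-\Sigma)\big)+\sum_t(1+\gamma_t)(\bar\beta_t-1)=\frac{S(\psi)}n,$$
and the remainder is $O(r^2)$. Thus $R_1=1+S(\psi)/n+O(n^{-3/4})$ on $\mathcal G$.

**Step 4: conclusion.** On $\mathcal G$ we have $\sqrt{R_1}=1+S(\psi)/(2n)+O(n^{-3/4})$. Also $0\le\sqrt R-\sqrt{R_1}\le\sqrt{R_2}$, which has negligible $L_2$ norm. Finally, the $Q_n$-integral of $R+1+S(\psi)^2/n^2$ over $\mathcal G^c$ is negligible, by Step 2 and Lemma 1(a). These three estimates prove the lemma. $\square$

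## Appendix C. Proof of Lemma 5

Constants in this appendix depend only on $\epsilon$ and on the order of the moments involved. Put $n=n_1+n_2$ and $\alpha=n_1/n$.

**Step 1: stability estimates.** For $s\ge2$ let $\Psi_s(\nu)=\tau_s(g_{s-1}\star\nu)$, and let $\Psi_1\equiv\xi_1$. Given the earlier clouds, the samples $\bar x_s^{(i)}$ are i.i.d. with law $\Psi_s(\xi_{s-1}^n)$. We identify this law with its $\mu$-density, which lies in $[\epsilon,1/\epsilon]$.

Under Assumption 2 there is $\rho<1$ such that, for all $p\ge1$, all times $k\le s$ and all $\nu,\nu'$,
$$\|(f,\xi_s^n)-(f,\xi_s)\|_p\le\frac{c_p\|f\|_\infty}{\sqrt n},\qquad d_{TV}\big(\Psi_s\cdots\Psi_{k+1}(\nu),\Psi_s\cdots\Psi_{k+1}(\nu')\big)\le\rho^{s-k}.\tag{14}$$
These are [6, Theorem 7.4.4 and Proposition 4.3.6], restated in [8, Lemmas 2.3 and 2.2].

Define $L_sf=g_{s-1}\big((f,\tau_s)-(f,\xi_s)\big)$. Since $(L_sf,\xi_{s-1})=0$, iteration gives
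$$L_{k+1}\cdots L_sf(x)=G_{k,s}(x)\,\big(f,\Psi_s\cdots\Psi_{k+1}(\delta_x)-\xi_s\big).$$
Here $G_{k,s}(x)$ is the expected product of $g_k,\dots,g_{s-1}$ along the signal started from $x$ at time $k$. This function has $\xi_k$-mean one, and the ratio of any two of its values is at most $\epsilon^{-4}$. Hence
$$\|L_{k+1}\cdots L_sf\|_\infty\le c\rho^{s-k}\|f\|_\infty.\tag{15}$$

Let $\xi_s^{(1)}$ and $\xi_s^{(2)}$ be the clouds of the two smaller filters, and let $\bar\xi_s=\alpha\xi_s^{(1)}+(1-\alpha)\xi_s^{(2)}$. At a given time $s$, put
$$p_j=\Psi_s(\xi_{s-1}^{(j)}),\qquad \bar p=\alpha p_1+(1-\alpha)p_2,\qquad \Delta=\alpha(1-\alpha)\int\frac{(p_1-p_2)^2}{\bar p}\,d\mu .$$
The value $\Psi_s(\nu)(x)$ is a ratio of two $\nu$-integrals of bounded functions, with denominator at least $\epsilon$. So (14) gives $\|p_1(x)-p_2(x)\|_4\le c/\sqrt n$ for each $x$. For $s\ge2$ we also have
$$\bar p-\Psi_s(\bar\xi_{s-1})=(\alpha-\alpha')(p_1-p_2),\qquad \alpha'=\frac{\alpha\,(g_{s-1},\xi_{s-1}^{(1)})}{(g_{s-1},\bar\xi_{s-1})},$$
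and $\|\alpha-\alpha'\|_4\le c/\sqrt n$. Consequently
$$E\Delta^2\le c/n^2,\qquad \sup_x\|\bar p(x)-\Psi_s(\bar\xi_{s-1})(x)\|_2\le c/n.\tag{16}$$

**Step 2: shuffling.** Let $U_s$ be the law of $n_1$ draws from $p_1$ and $n_2$ draws from $p_2$, listed in uniformly random order. We compare it with $\bar p^{\otimes n}$ by the expansion of [9].

Let $y\in\mathbb R^n$ have $n_1$ entries $\sqrt{(1-\alpha)/\alpha}$ and $n_2$ entries $-\sqrt{\alpha/(1-\alpha)}$, so that $\sum_ly_l=0$ and $\sum_ly_l^2=n$. Let $h=\sqrt{\alpha(1-\alpha)}\,(p_1-p_2)/\bar p$, which has mean zero and variance $\Delta$ under $\bar p$. The density $dU_s/d\bar p^{\otimes n}$ is the average of $\prod_l(1+y_lh(x_l))$ over the permutations of $y$. By orthogonality,
$$\chi^2:=\int\Big(\frac{dU_s}{d\bar p^{\otimes n}}-1\Big)^2d\bar p^{\otimes n}=\sum_{k=2}^n\binom nk^{-1}\mathsf e_k(y)^2\Delta^k,$$
where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial.

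The arithmetic–geometric mean inequality gives $\prod_l|1+zy_l|^2\le(1+|z|^2)^n$ for complex $z$. Cauchy's estimate on the circle $|z|^2=k/n$ then yields $\mathsf e_k(y)^2\le(en/k)^k\le e^k\binom nk$. Thus
$$\chi^2\le2e^2\Delta^2\qquad\text{if }\Delta\le1/(2e).\tag{17}$$
The opposite event has probability at most $c/n^2$, and $\mathrm{KL}(U_s\|\bar p^{\otimes n})\le\min(\chi^2,cn)$ always holds.

Every marginal of $U_s$ is $\bar p$, so $\mathrm{KL}(U_s\|p^{\otimes n})=\mathrm{KL}(U_s\|\bar p^{\otimes n})+n\,\mathrm{KL}(\bar p\|p)$. For any random density $p\ge\epsilon$, it follows that
$$E\,\mathrm{KL}(U_s\|p^{\otimes n})\le\frac cn+cn\sup_x\|\bar p(x)-p(x)\|_2^2.\tag{18}$$

**Step 3: a coupling with error $O(1/n)$.** We construct the clouds $\xi_s'$ of an $n$-particle filter jointly with the two smaller filters. Given the joint past, put $p'=\Psi_s(\xi_{s-1}')$ and proceed as follows.

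- Draw $n$ independent pairs $(x_l'',x_l')$ from a maximal coupling of $\bar p$ and $p'$. Call the two empirical measures $\xi_s''$ and $\xi_s'$.
- Draw a vector $x\sim U_s$, maximally coupled with $x''$.
- Assign the entries of $x$ to the two smaller filters, using the conditional law of the labels given $x$.

The pair of smaller filters and the large filter then have the correct marginal laws. Let
$$d_s=\bar\xi_s-\xi_s',\qquad \bar d=\sup_s\sup_{\|f\|_\infty\le1}\|(f,d_s)\|_2\le2 .$$
We have $d_1=0$. By (16) and the ratio form of $\Psi_s$,
$$\sup_x\|\bar p(x)-p'(x)\|_2\le c(\bar d+1/n).\tag{19}$$

For $s\ge2$ and $\|f\|_\infty\le1$, split $(f,d_s)$ into four terms.

*(i) The term $(f,\bar\xi_s-\xi_s'')$.* Let $\phi(x)=\frac1n\sum_lf(x_l)-(f,\bar p)$. On $\{x\ne x''\}$, the laws of $x$ and $x''$ are the positive and negative parts of $U_s-\bar p^{\otimes n}$. The conditional second moment of the term is therefore at most
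$$2\int\phi^2\,d|U_s-\bar p^{\otimes n}|\le2(\phi^4,\bar p^{\otimes n})^{1/2}\chi\le c\chi/n .$$
It is also at most $4$. By (16) and (17), the $L_2$ norm is at most $c/n$.

*(ii) The term $(f,\xi_s''-\xi_s')-(f,\bar p-p')$.* It is conditionally centred, with conditional variance at most $4d_{TV}(\bar p,p')/n$. By (19), its $L_2$ norm is at most $c(\sqrt{\bar d/n}+1/n)$.

*(iii) The term $(f,\bar p-\Psi_s(\bar\xi_{s-1}))$.* By (16), its $L_2$ norm is at most $c/n$.

*(iv) The remaining term.* It equals
$$(f,\Psi_s(\bar\xi_{s-1})-p')=\frac{(L_sf,d_{s-1})+(f,\xi_s-p')\,(g_{s-1},d_{s-1})}{(g_{s-1},\bar\xi_{s-1})}.$$
The variables $(f,\xi_s-p')$ and $(g_{s-1},\bar\xi_{s-1})^{-1}-1$ are bounded. By (14) with $p=8$, their absolute values exceed $n^{-1/4}$ with probability at most $c/n^2$. So this term equals $(L_sf,d_{s-1})$ up to an error of $L_2$ norm at most $c(n^{-1/4}\bar d+1/n)$.

Iterate this decomposition back to time $1$ and sum the errors using (15). The result is
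$$\bar d\le c\big(n^{-1/4}\bar d+\sqrt{\bar d/n}+1/n\big).$$
This implies $\bar d\le c/n$ for large $n$, and hence for all $n$ after increasing $c$.

**Step 4: the window.** Condition on the joint past before time $t$, and apply the chain rule for relative entropy to the clouds at times $t,\dots,t+\ell-1$. By convexity, the bound can only increase when, at each later step, we also condition on the separate pasts of the two smaller filters. With $p'$ taken at time $t$, this gives
$$\mathrm{KL}(\Lambda_{n_1}*\Lambda_{n_2}\|\Lambda_n)\le E\,\mathrm{KL}\big(U_t\|(p')^{\otimes n}\big)+\sum_{s=t+1}^{t+\ell-1}E\,\mathrm{KL}\big(U_s\|\Psi_s(\bar\xi_{s-1})^{\otimes n}\big).$$
The first term is at most $c/n$ by (18), (19) and Step 3. Each of the others is at most $c/n$ by (16) and (18). $\square$
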